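# Ranking From Pairs and Decoys: Dislocation, Near-Optimal Rankings and the Limits of Subquadratic Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Radinsky and Ailon showed that a uniform sample of $O(n/\varepsilon^2)$ pairwise preferences estimates the loss of every ranking of $n$ items to within $\varepsilon$. When the optimal loss is small, this places the items near their optimal positions on average. They proposed adaptive sampling as a way to get closer.

We characterize how close one can get. Fix a bound $\nu>0$ on the optimal loss and allow unlimited computation. For every query budget that is $\omega(n)$ and $o(n^2)$, the best worst-case expected distance to an optimal ranking tends to the same limit, and uniform sampling attains it. This holds for average dislocation, for Kendall distance and for selecting a fixed top fraction of the list. The proof adds a small fraction of *decoy* items to an arbitrary input. The decoys steer the optimum toward any one of a bounded number of sufficiently near-optimal rankings, and discovering which one takes $\Omega(n^2)$ queries.

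We also evaluate the limit in several cases. A subquadratic algorithm can asymptotically beat the average dislocation $n/3$ of a random ranking if and only if $\nu<1/4$. If the preferences are averages of raters' rankings, the best average dislocation is $(\min\{\nu,1/3\}+o(1))n$.

**Categories and Subject Descriptors:** H.3 [**Information Storage and Retrieval**]: Information Search and Retrieval

**General Terms:** Theory

**Keywords:** Ranking from pairs, Query complexity, Lower bounds, Feedback arc set

## 1. INTRODUCTION

A ranking built from pairwise preferences can be judged in two ways. Its *loss* is the fraction of the preferences that it violates. Its *dislocation* is the average distance between an item's position and that item's position in a ranking of minimum loss. The second measure tells us whether a sample produces the list that we would have obtained by paying for all the pairs.

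Radinsky and Ailon [15] obtain dislocation $O(n/C)$ from $O(nC^2)$ uniformly sampled pairs. Their abstract states this without conditions, while their derivation assumes an optimal loss of $O(1/C)$. They then set the goal of much smaller dislocation, and suggest an adaptive algorithm with $n\operatorname{polylog}n$ queries. This raises three questions.

- **Information.** What can a subquadratic number of queries reveal about the optimal ranking, other than that its loss is nearly minimal?
- **Adaptivity.** Does a larger or more carefully chosen sample bring us closer to that ranking?
- **Accuracy.** How large is the error that remains?

Our answers concern query complexity only. The bound $\nu\in(0,1/2]$ on the optimal loss stays fixed as $n$ grows.

- **Information.** Take any input and any $r$ rankings whose losses are within $\delta(\varepsilon,r)$ of optimal. By adding at most $\varepsilon n$ decoys with 0/1 preferences, we can move the optimum next to whichever of the $r$ rankings we choose. An algorithm with $o(n^2)$ queries cannot detect the choice, even if it knows the whole original input (Theorem 4.1).

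- **Adaptivity.** For all budgets that are $\omega(n)$ and $o(n^2)$, the minimax expected error has the same limit. It is the largest possible radius of the set of near-optimal rankings. Uniform sampling, followed by a suitable randomized choice of output, attains it (Theorem 4.5).

- **Accuracy.** As a fraction of $n$, the limiting dislocation equals the random-guessing value $1/3$ exactly when $\nu\ge1/4$. For preferences that average the rankings of a rater population, it is $\min\{\nu,1/3\}$. The limiting Kendall error at $\nu=1/3$ is $4/9$. In selecting the top $\alpha n$ items, with $\sqrt\nu\le\min\{\alpha,1-\alpha\}$, the best algorithm misses $(\sqrt\nu/2+o(1))n$ of them (Section 5).

We do not obtain a closed form for the dislocation with general preferences and $\nu<1/4$. There we show that it lies between $4\nu/3$ and $8\nu/5$.

## 2. BACKGROUND AND MOTIVATION

### 2.1 From Regret to Dislocation

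Work following [15] has concentrated on the loss. Ailon [1] and Ailon, Begleiter and Ezra [2] find a ranking of a tournament with loss at most $1+\varepsilon$ times optimal, using $n\operatorname{poly}(\log n,1/\varepsilon)$ adaptive queries. By the triangle inequality, its Kendall distance from an optimal ranking is at most $(2+\varepsilon)\nu$. Ailon and Mohri [4] obtain expected distance $2\nu$ with QuickSort.

These bounds do not tend to zero as the sample grows. Under independent noise the optimum is stable and lies close to the planted order [7]. With all the data at hand, one can sometimes certify closeness to the optimum [12]. Neither fact settles what a subquadratic algorithm can do on arbitrary preferences.

The assumption that all near-optimal solutions are close to a target is known in clustering as approximation stability [6]. Theorem 4.1 says that stability of this kind is necessary for a sampling guarantee that tolerates a few added items.

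### 2.2 Drawing from Earlier Lower Bounds

Quadratic query lower bounds are known for computing tournament solutions exactly [14]. They do not measure how far an incorrect answer must be from the correct one. Hardness of approaching a solution in distance has been studied for NP witnesses [10], where the resource is running time. We know of no earlier characterization of this distance for sampled preferences.

Several of our tools are borrowed. The decoys exclude one another through the *fence* pattern of Grötschel, Jünger and Reinelt [11]. Simulating indifference by random or quasirandom arcs comes from the hardness proofs in [3, 5]. Hiding a reversed arc in a regular tournament is a standard device. The constant $8/5$ is due to van Zuylen and Williamson [16], building on [3]. The word *decoy* comes from the experiments in [15], although our decoys leave the preferences among the original items unchanged.

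## 3. WHAT DOES A UNIFORM SAMPLE REVEAL?

Let $|V|=n$ and $N=\binom n2$. A *preference matrix* has entries $w(u,v)\in[0,1]$ with $w(u,v)+w(v,u)=1$. It is a *tournament* if all entries are 0 or 1, and we write $u\to v$ when $w(u,v)=1$. A query returns one entry.

A ranking is a bijection $\pi:V\to[n]$, and $\mathrm{Top}_t(\pi)$ is the set of its first $t$ items. Its cost and loss are
$$c_w(\pi)=\sum_{\pi(u)<\pi(v)}w(v,u),\qquad L_w(\pi)=c_w(\pi)/N .$$
Write $\nu(w)=\min_\pi L_w(\pi)$. The *regret* of $\pi$ is $L_w(\pi)-\nu(w)$, and $S_\delta(w)$ is the set of rankings with regret at most $\delta$.

Throughout, $d$ is one of three distances:

- the normalized dislocation $d_F(\pi,\sigma)=n^{-2}\sum_v|\pi(v)-\sigma(v)|$;
- the Kendall distance $d_K(\pi,\sigma)$, the fraction of pairs ordered differently;
- the top error $d_\alpha(\pi,\sigma)=|\mathrm{Top}_t(\sigma)\setminus \mathrm{Top}_t(\pi)|/n$, where $t=\lfloor\alpha n\rfloor$ and $\alpha\in(0,1)$ is fixed.

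We use the identity
$$\sum_v|\pi(v)-\sigma(v)|=\sum_t|\mathrm{Top}_t(\pi)\,\triangle\,\mathrm{Top}_t(\sigma)|.\tag{3.1}$$
It follows that each $d$ is a weighted Hamming distance between binary feature vectors, with total weight at most 1.

The sum in (3.1) is between one and two times the number of inversions [9], and missing $x$ top items forces $x^2$ inversions. Hence
$$d_F\le d_K\le4d_F,\qquad d_\alpha\le\sqrt{d_F}.\tag{3.2}$$
Deleting a $\gamma$ fraction of the items moves each remaining item by at most $\gamma n$ positions, and changes each distance by $O(\gamma+1/n)$.

The *error* of a randomized algorithm on $w$ is the maximum, over optimal rankings $\sigma$, of the expected distance from its output to $\sigma$. Our lower bounds hold even for the distance to the nearest optimal ranking.

The *radius* of a set $S$ of rankings is
$$\operatorname{rad}_d(S)=\min_P\max_{\sigma\in S}\mathbb E_{\pi\sim P}\,d(\pi,\sigma)=\max_\mu\min_\pi\mathbb E_{\sigma\sim\mu}\,d(\pi,\sigma).\tag{3.3}$$
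Here $P$ ranges over distributions on all rankings and $\mu$ over distributions on $S$. The equality is the minimax theorem.

**PROPOSITION 3.1.** *There is an algorithm that samples $m$ pairs uniformly and, on every $w$, has error at most $\operatorname{rad}_d(S_\delta(w))+e^{-n}$, where $\delta=O(\sqrt{n/m})$.*

PROOF. Let $\hat L$ be the loss on the sample. Proposition 4.2 of [15] states that, with probability $1-p$,
$$\max_\pi|\hat L(\pi)-L_w(\pi)|=O\big(\sqrt{n/m}+\sqrt{\log(1/p)/m}\big).$$
Take $p=e^{-n}$ and call the bound $\gamma$. Let $\hat S=\{\sigma:\hat L(\sigma)\le\min\hat L+2\gamma\}$, and draw the output from a distribution $P$ attaining $\operatorname{rad}_d(\hat S)$. When the bound holds, $S_0(w)\subseteq\hat S\subseteq S_{4\gamma}(w)$. □

## 4. CAN ADAPTIVE QUERIES REVEAL MORE?

An *$\varepsilon$-extension* of $w$ is a preference matrix on a set $V^+\supseteq V$ with at most $\varepsilon n$ new items. It agrees with $w$ on $V$, and all its other entries are 0 or 1.

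**THEOREM 4.1.** *For every $\varepsilon\in(0,1)$ and integer $r\ge2$ there are $\delta,c>0$ such that the following holds for all large $n$. Let $w$ be a preference matrix on $n$ items, and let $\sigma_1,\dots,\sigma_r\in S_\delta(w)$. Then there are distributions $\mathcal D_0,\dots,\mathcal D_r$ on $\varepsilon$-extensions of $w$, with a common item set, such that for each $i\in[r]$:*

1. *Under $\mathcal D_i$, with probability at least $1-\varepsilon$, every optimal ranking $\sigma$ satisfies $d_F(\sigma|_V,\sigma_i)\le\varepsilon$.*
2. *For every adaptive algorithm with at most $cn^2$ queries, the output distributions under $\mathcal D_i$ and $\mathcal D_0$ are within total variation distance $\varepsilon$.*

We first build a fractional extension whose near-optimal rankings fall into $r$ classes. We then round it at random, balance the classes, and tilt the balance toward class $i$. All asymptotic estimates in the proof are uniform in $w$, the $\sigma_i$ and the vector $\lambda$ below.

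### 4.1 Using Decoys

Set
$$\ell=\lceil8/\varepsilon\rceil,\quad\beta=\frac1{4r\ell},\quad s=\lfloor2\varepsilon\beta n\rfloor,\quad\eta=\frac{\beta s}{2n},\quad\delta=\frac{\varepsilon^2\beta^3}{2r}.$$
For large $n$ we have $s\ge\varepsilon\beta n$, and therefore
$$\delta N\le\beta s^2/(4r).\tag{4.1}$$

For $i\in[r]$ and $j\in[\ell]$, add two blocks $A_{ij},B_{ij}$ of $s$ decoys each. This makes $2r\ell s\le\varepsilon n$ decoys. Put $t_j=\lfloor jn/\ell\rfloor$ and $P_{ij}=\mathrm{Top}_{t_j}(\sigma_i)$. For a probability vector $\lambda\in\mathbb R^r$, let $\beta_i=\beta(1+\lambda_i)$. There are three kinds of penalties.

- **Fences.** For $i\ne i'$, a pair $a\in A_{ij}$, $b\in B_{i'j'}$ pays 1 if $b$ precedes $a$.
- **Latches.** A pair $a\in A_{ij}$, $b\in B_{ij}$ is a *latch of type $i$*. It is *closed* if $b$ precedes $a$. Otherwise it is *open* and pays $\beta_i$.
- **Probes.** Each $a\in A_{ij}$ pays $\eta$ for every item of $V\setminus P_{ij}$ before it. Each $b\in B_{ij}$ pays $\eta$ for every item of $P_{ij}$ after it.

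Extend $w$ to a matrix $w_\lambda$ as follows. If a pair pays $p$ when $v$ precedes $u$, set $w_\lambda(u,v)=(1+p)/2$. Set the entries of all other new pairs to $1/2$. Up to an additive constant, $c_{w_\lambda}(\pi)$ equals $c_w(\pi|_V)$ plus the penalties. We call this sum the *value* of $\pi$.

A *skeleton* of $\pi$ is its restriction to $V$ and one representative of each block. In the value of a skeleton, probe penalties are multiplied by $s$, and fence and latch penalties by $s^2$. The value of $\pi$ is then the average value of its skeletons. Conversely, the value of any skeleton is attained by a ranking that keeps each block contiguous.

For a ranking $\tau$ of $V$, let $e_{ij}(\tau)$ be the minimum of $|S\triangle P_{ij}|$ over prefixes $S$ of $\tau$. Define
$$g_i(\tau)=c_w(\tau)+s\eta\sum_je_{ij}(\tau),\qquad \Pi=\ell s^2\sum_i\beta_i,\qquad \Lambda_i=\Pi-\ell s^2\beta_i+\min_\tau g_i(\tau).$$
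Note that $\Pi\le s^2/2$ and $s\eta n=\beta s^2/2$. Write $c^*=\min c_w$. Since $e_{ij}(\sigma_i)=0$,
$$c^*\le\min g_i\le c^*+\delta N.\tag{4.2}$$

Call a skeleton *pure of type $i$* if it pays no fence penalty, its closed latches are exactly its $\ell$ latches of type $i$, and its restriction $\tau$ to $V$ has $\sum_je_{ij}(\tau)\le n$.

**PROPOSITION 4.2.** *The least value of a pure skeleton of type $i$ is $\Lambda_i$. Every such skeleton has $d_F(\tau,\sigma_i)\le\varepsilon$. Every impure skeleton has value at least $\min_i\Lambda_i+\beta s^2/4$.*

PROOF. By (4.1) and (4.2), $\Lambda_i\le c^*+s^2/2$. A skeleton that pays a fence penalty has value at least $c^*+s^2$, so we may assume that none is paid.

Closed latches $(a,b)$ and $(a',b')$ of different types would force the impossible order $b<a<b'<a'<b$. Hence all closed latches have one type $i$. Let $J\subseteq[\ell]$ index them, with $i$ arbitrary if $J$ is empty.

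Consider the closed latch $(a,b)$ with index $j$, and let $S$ be the set of items of $V$ before $b$. Then $b$ pays for $P_{ij}\setminus S$, and $a$ pays at least for $S\setminus P_{ij}$. Their probes therefore cost at least $s\eta e_{ij}(\tau)$. Since $e_{ij}\le n$, the value of the skeleton is at least
$$c_w(\tau)+\Pi-|J|s^2\beta_i+s\eta\sum_{j\in J}e_{ij}(\tau)\ \ge\ \Lambda_i+\big(g_i(\tau)-\min g_i\big)+(\ell-|J|)\frac{\beta s^2}2 .$$
If $\sum_je_{ij}(\tau)>n$, then $g_i(\tau)>c^*+\beta s^2/2\ge\min g_i+\beta s^2/4$. This proves the lower bounds for both pure and impure skeletons.

To attain $\Lambda_i$, order $V$ by a minimizer of $g_i$. Insert each latch of type $i$, closed, directly after its best prefix. Put the remaining $A$-representatives first and the remaining $B$-representatives last.

It remains to bound $d_F$. Let $x_t=|\mathrm{Top}_t(\sigma_i)\setminus\mathrm{Top}_t(\tau)|$. Every prefix of $\tau$ contains or is contained in $\mathrm{Top}_{t_j}(\tau)$, so $x_{t_j}\le e_{ij}(\tau)$. Also $|x_{t+1}-x_t|\le1$ and $t_j-t_{j-1}\le2n/\ell$. By (3.1),
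$$n^2d_F(\tau,\sigma_i)=2\sum_tx_t\le\frac{4n}\ell\sum_je_{ij}(\tau)+\frac{4n^2}\ell\le\varepsilon n^2.\qquad\square$$

The *class* of a ranking of $V^+$ is the type with the most closed latches, with ties broken by index. It does not depend on $\lambda$.

**PROPOSITION 4.3.** *If a ranking of class $i$ has regret $o(1)$ under $w_\lambda$, then a $1-o(1)$ fraction of its skeletons are pure of type $i$. In particular, it has $o(n^2)$ open latches of type $i$ and $o(n^2)$ closed latches of other types, and its restriction to $V$ is within $\varepsilon$ of $\sigma_i$ in $d_F$.*

PROOF. The gap in Proposition 4.2 is $\Omega(n^2)$, so a random skeleton is pure with probability $1-o(1)$.

Let $Z_h$ be the event that the skeleton's latch in $A_{h1}\times B_{h1}$ is closed. These events involve disjoint blocks, so they are independent. Exactly one occurs with probability $1-o(1)$. Thus some $h$ has $\Pr(Z_h)\ge1/r-o(1)$, and $\Pr(Z_h)\Pr(Z_{h'})=o(1)$ for every $h'\neq h$.

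It follows that $\Pr(Z_{h'})=o(1)$, and almost all skeletons are pure of type $h$. The ranking then has class $h$, so $h=i$. □

### 4.2 Hiding the Winner

PROOF OF THEOREM 4.1. Round each new pair of $w_\lambda$ independently to 0 or 1, preserving expectations, and call the result $T$. Hoeffding's inequality and a union bound over rankings give
$$\max_\pi|c_T(\pi)-c_{w_\lambda}(\pi)|=O(n^{3/2}\log n)\tag{4.3}$$
with probability at least $1-e^{-n}$. The failure event contributes $o(1)$ to every expectation below.

Let $M_i(T)$ be the minimum of $c_T$ over class $i$, and let $f_i(\lambda)=\mathbb E M_i(T)$. Each $f_i$ is continuous.

*Balancing.* Let $C_i$ be the closed set of those $\lambda$ for which $f_i(\lambda)=\min_hf_h(\lambda)$. We claim that $\lambda\in C_i$ implies $\lambda_i>0$.

Indeed, by (4.3), class $i$ then contains a ranking with regret $o(1)$ under $w_\lambda$. Propositions 4.2 and 4.3 give $\Lambda_i\le\min_h\Lambda_h+o(n^2)$. If $\lambda_i=0$, choose $h$ with $\lambda_h\ge1/r$. By (4.1) and (4.2),
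$$\Lambda_i-\Lambda_h\ge\ell s^2\beta/r-\delta N=\Omega(n^2),$$
a contradiction for large $n$.

The Knaster–Kuratowski–Mazurkiewicz lemma [13] states that closed subsets $C_1,\dots,C_r$ of the simplex have a common point if each $\lambda$ lies in some $C_i$ with $\lambda_i>0$. Fix such a common point $\lambda$. All the $f_i(\lambda)$ have the same value $f$. Let $\mathcal D_0$ be the distribution of $T$ at this $\lambda$.

*Tilting.* Let $\kappa$ be a constant, chosen below in terms of $\varepsilon$ and $r$. Obtain $\mathcal D_i$ from $\mathcal D_0$ by raising the probability of $b\to a$ by $\kappa/n$ on each latch $(a,b)$ of type $i$.

Couple $T\sim\mathcal D_0$ and $T'\sim\mathcal D_i$, independently across pairs, so that each such latch *flips* from $a\to b$ to $b\to a$ with probability $\kappa/n$ and nothing else changes. The expected number of flips is $K=\kappa\ell s^2/n$. In both distributions, $b\to a$ has probability in $[1/2,2/3]$. Hence, conditioned on $T$ alone or on $T'$ alone, each latch flips with probability at most $3\kappa/n$.

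The tilt changes expected costs by $O(n)$, so (4.3) also holds for $T'$. By the choice of $\lambda$, whenever (4.3) holds, the minimizers of $c_T$ and $c_{T'}$ within every class have regret $o(1)$ under $w_\lambda$. Proposition 4.3 applies to all of them.

Condition on $T$, and let $\pi$ attain $M_i(T)$. A flip lowers the cost of $\pi$ by 1 on a closed latch and raises it by 1 on an open latch. Only $o(n^2)$ latches of type $i$ are open, so they receive $o(n)$ flips in expectation. Averaging over $T$,
$$\mathbb E M_i(T')\le f-K+o(n).$$

Now let $h\ne i$. Condition on $T'$, and let $\pi'$ attain $M_h(T')$. Undoing a flip raises the cost of $\pi'$ only on a closed latch of type $i$, and there are $o(n^2)$ of these. Hence
$$f=\mathbb E M_h(T)\le\mathbb E M_h(T')+o(n).$$

For large $n$, then, $\mathbb EM_h(T')-\mathbb EM_i(T')>\kappa\varepsilon^2\beta^2n$ for every $h\ne i$.

Each class minimum depends on at most $2n^2$ independent bits, and each bit changes it by at most 1. Its variance is at most $n^2$ by the Efron–Stein inequality. By Chebyshev's inequality, $M_i(T')$ is strictly the smallest except with probability $4r/(\kappa^2\varepsilon^4\beta^4)$. Choose $\kappa$ to make this at most $\varepsilon/2$. Outside this event and the failure of (4.3), every optimal ranking of $T'$ has class $i$, and Proposition 4.3 gives part 1.

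For part 2, a query to a new pair contributes at most $5\kappa^2/n^2$ to the relative entropy between the transcripts under $\mathcal D_i$ and $\mathcal D_0$. A repeated query contributes nothing. The chain rule and Pinsker's inequality give the claim with $c=\varepsilon^2/(3\kappa^2)$. □

### 4.3 Uniform Sampling Is Optimal

We first obtain a converse to Proposition 3.1 in the neighborhood of each input.

**PROPOSITION 4.4.** *For every $\gamma\in(0,1)$ there are $\delta,c>0$ with the following property. For all large $n$ and every $w$ on $n$ items, each algorithm with at most $cn^2$ queries has error at least $\operatorname{rad}_d(S_\delta(w))-\gamma$ on some $\gamma$-extension of $w$.*

PROOF. Let $r=\lceil\gamma^{-2}\rceil$, let $\varepsilon$ be a small constant multiple of $\gamma^2$, and take $\delta,c$ from Theorem 4.1.

Draw $\sigma_1,\dots,\sigma_r$ independently from a distribution $\mu$ attaining (3.3) for $S_\delta(w)$. The empirical mean of each binary feature has expected absolute error at most $1/(2\sqrt r)$. The feature weights sum to at most 1, so some outcome satisfies
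$$\frac1r\sum_id(\tau,\sigma_i)\ge\operatorname{rad}_d(S_\delta(w))-\gamma/2\quad\text{for all }\tau.\tag{4.4}$$

Fix this outcome. Choose $i$ uniformly, run the algorithm on $\mathcal D_i$, and let $\pi$ be its output. By part 1 of Theorem 4.1 and (3.2), the expected distance from $\pi$ to the nearest optimal ranking is at least $\mathbb E\,d(\pi|_V,\sigma_i)-O(\sqrt\varepsilon)$. By part 2, running the algorithm on $\mathcal D_0$ instead changes this expectation by at most $\varepsilon$. The output is then independent of $i$, and (4.4) applies. □

Define
$$R_d(\nu)=\lim_{\delta\downarrow0}\ \limsup_{k\to\infty}\ \sup\{\operatorname{rad}_d(S_\delta(w)):w\text{ has }k\text{ items},\ \nu(w)\le\nu\}.$$
This quantity makes no reference to queries. Let $E_d(n,Q,\nu)$ be the least worst-case error of an adaptive randomized algorithm with $Q$ queries, over inputs with $n$ items and $\nu(w)\le\nu$.

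**THEOREM 4.5.** *Fix $\nu\in(0,1/2]$ and $d\in\{d_F,d_K,d_\alpha\}$. If $Q/n\to\infty$ and $Q/n^2\to0$, then*
$$\lim_{n\to\infty}E_d(n,Q,\nu)=R_d(\nu).$$
*Uniform sampling attains the limit. The limit is the same when inputs are restricted to tournaments.*

PROOF. Proposition 3.1 gives the upper bound.

For the lower bound, fix a small $\gamma>0$ and take $\delta$ from Proposition 4.4 with parameter $\gamma'=\nu\gamma/4$. Fix $k\ge\gamma^{-2}$ and a matrix $w$ on $k$ items with $\nu(w)\le\nu$ and $\operatorname{rad}_d(S_{\delta/2}(w))\ge R_d(\nu)-\gamma$.

Replace each item by $b=\lfloor(1-\gamma)n/k\rfloor$ copies, ordered transitively among themselves. A ranking $\sigma$ expands to a ranking $\hat\sigma$ of cost $b^2c_w(\sigma)$. Conversely, a ranking $\pi$ of the copies induces a random ranking $\pi'$ of the original items, by choosing one copy $v'$ of each item $v$ uniformly and independently. The cost of $\pi$ is at least $b^2\,\mathbb Ec_w(\pi')$. So the optimal cost is multiplied by $b^2$, and expansion does not increase regret.

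We also have
$$\mathbb E\,d(\pi',\sigma)\le d(\pi,\hat\sigma)+O(k^{-1/2}).$$
For $d_K$ this is linearity of expectation. For $d_F$, given $v'$, the rank $\pi'(v)$ is a sum of independent indicators with mean $\pi(v')/b+O(1)$ and variance at most $k$. For $d_\alpha$, the chosen copies in the top part of $\pi$ form a prefix of $\pi'$ whose length has mean $\alpha k+O(1)$ and variance at most $k$. The same statements hold for $\hat\sigma$ and $\sigma$.

As in (4.3), round the expanded matrix to a tournament $T$, changing every loss by $o(1)$. The expansions of $S_{\delta/2}(w)$ lie in $S_\delta(T)$. By (3.3), $\operatorname{rad}_d(S_\delta(T))\ge R_d(\nu)-O(\gamma)$.

Pad each $\gamma'$-extension of $T$ to exactly $n$ items with *dummies*, which lose to all other items and are transitively ordered. Optimal rankings keep the dummies last. The padded tournament has optimal cost at most
$$\nu(1-\gamma)^2n^2/2+\gamma'n^2+o(n^2)\le\nu N.$$
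An algorithm for the padded inputs gives one for the extensions, with error larger by $O(\gamma)$. By Proposition 4.4, its worst-case error is at least $R_d(\nu)-O(\gamma)$ for large $n$. Let $\gamma\to0$. □

## 5. HOW LARGE IS THE ERROR?

Write $R_F$, $R_K$ and $R_\alpha$ for the three limits.

### 5.1 When Is Sampling No Better Than Guessing?

Let $k=2h+1$. The *circular tournament* on $\mathbb Z_k$ has the arcs $u\to u+1,\dots,u+h$. Let $\rho_g$ be the rotation $g,g+1,\dots,g-1$.

The optimal rankings are exactly the rotations, of cost $h(h+1)/2=(k^2-1)/8$. Indeed, the item in position $i\le h$ loses to at least $h-i+1$ later items. Equality requires that each of the first $h+1$ items lose to all its predecessors, and that no item from position $h+1$ onward lose to a later one. The first item then determines the ranking, which is a rotation.

This example gives a lower bound with explicit constants.

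**PROPOSITION 5.1.** *Let $7\le k\le n$ with $k$ odd. For every algorithm with $Q$ queries there is a tournament on $n$ items with a unique optimal ranking $\sigma$, of cost below $k^2/8$, on which the output $\pi$ satisfies*
$$\mathbb E\sum_v|\pi(v)-\sigma(v)|\ge\frac{k^2-1}3-7Q.$$

PROOF. Pad the circular tournament with dummies. Choose $g\in\mathbb Z_k$ and $p,q\in\{2,\dots,h\}$ uniformly and independently. Reverse the arcs
$$g-p\to g\qquad\text{and}\qquad g-1\to g-1+q.$$
The only rotation that violates both original arcs is $\rho_g$, so it becomes the unique optimum.

Run the algorithm with the same coins on the unmodified tournament, with output $\pi_0$. Each chosen arc is uniform among $k(h-1)$ arcs. Hence the two runs differ with probability at most $2Q/(k(h-1))$.

Let $X=\sum_{v\in\mathbb Z_k}|\min\{\pi_0(v),k\}-\rho_g(v)|$. Then $X\le k^2$, and $X$ is at most the total dislocation of $\pi_0$. The function $\phi(i)=k^{-1}\sum_{j\le k}|i-j|$ attains its maximum on $[k]$ at $k$. Since $\pi_0$ is injective and independent of $g$,
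$$\mathbb EX\ge\sum_{i\le k}\phi(i)=(k^2-1)/3.$$
The event that the runs differ removes at most $2kQ/(h-1)\le7Q$ from this bound. □

For large $n$ and $k\approx n$, even $n^2/100$ queries leave the average item more than $n/4$ positions from its place. So the small-loss assumption in the derivation of [15] cannot be dropped.

**THEOREM 5.2.** *For $\nu\ge1/4$, $R_F(\nu)=1/3$. For $0<\nu<1/4$,*
$$\frac{4\nu}3\le R_F(\nu)\le\min\Big\{\frac{8\nu}5,\ \frac13-2\Big(\frac14-\nu\Big)^2\Big\}.$$

PROOF. For the lower bounds, use Proposition 5.1 with the largest odd $k\le n$ such that $k^2/8\le\nu N$. A uniformly random ranking gives $R_F\le1/3$. For the other two upper bounds, fix a distribution $\mu$ on $S_\delta(w)$ and use (3.3).

Let $q_{vt}=\Pr_\mu[\sigma(v)\le t]$ and $D_v=1+\sum_{u\neq v}w(u,v)$. The quantity $|\sigma(v)-D_v|$ is at most the cost of $\sigma$ on the pairs containing $v$, as observed in [8]. Its expectation is at least the mean absolute deviation of $\sigma(v)$ from a median, which is $\sum_t\min\{q_{vt},1-q_{vt}\}$. Averaging over $(v,t)\in V\times[n]$ gives
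$$\operatorname{avg}\min\{q_{vt},1-q_{vt}\}\le\nu+\delta.$$
With $t/n$ in place of $q_{vt}$, this average is $1/4-o(1)$. Hence $\operatorname{avg}|q_{vt}-t/n|\ge1/4-\nu-\delta-o(1)$.

Now draw $\pi$ from $\mu$ independently of $\sigma$. Since $\sum_vq_{vt}=t$, for small $\delta$ we get
$$\mathbb E\,d_F(\pi,\sigma)=\operatorname{avg}2q_{vt}(1-q_{vt})\le\tfrac13-2\operatorname{avg}(q_{vt}-t/n)^2\le\tfrac13-2(\tfrac14-\nu-\delta)^2+o(1).$$

The bound $8\nu/5$ is the known argument of [3, 16], which we recall. Orient each pair $e$ by the majority under $\mu$, and let $m_e\le1/2$ be the probability that $\sigma$ violates it. The expected cost of $\sigma$ on $e$ is at least $m_e$, so
$$\sum_em_e\le(\nu+\delta)N.\tag{5.1}$$
An independent draw from $\mu$ has $\sum2m_e(1-m_e)$ expected inversions with $\sigma$.

Alternatively, run randomized QuickSort on the majority tournament. For a cyclic triangle $\Delta$, let $y_\Delta$ be the probability that a specified vertex becomes the pivot while all three are still together. This is the same for the three vertices. An arc $e$ is reversed with probability $\sum_{\Delta\ni e}y_\Delta\le1$. Since $\sum_{e\in\Delta}m_e\ge1$, the expected number of inversions is
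$$\sum_em_e+\sum_\Delta y_\Delta\sum_{e\in\Delta}(1-2m_e)\le\sum_em_e+3\sum_\Delta y_\Delta\sum_{e\in\Delta}m_e^2\le\sum_e(m_e+3m_e^2).$$
Mixing the two methods with weights $3/5$ and $2/5$ gives at most $\frac85\sum m_e$ inversions. Finally, $d_F\le d_K$. □

### 5.2 Do Consistent Raters Help?

Call $w$ a *population matrix* if $w(u,v)$ is the probability that $u$ precedes $v$ under some distribution of raters' rankings.

**THEOREM 5.3.** *Fix $\nu\in(0,1/2]$, and let $Q/n\to\infty$ and $Q/n^2\to0$. Over population matrices with $\nu(w)\le\nu$, the minimax error in $d_F$ tends to $\min\{\nu,1/3\}$.*

PROOF. A random rater's ranking has expected Kendall distance exactly $L_w(\sigma)$ from any $\sigma$. Thus $\operatorname{rad}_{d_F}(S_\delta(w))\le\min\{\nu+\delta,1/3\}$, and Proposition 3.1 gives the upper bound.

For the lower bound, let $w_0$ be the average of the $k$ rotations of $\mathbb Z_k$, so that $w_0(u+x,u)=x/k$ for $0<x<k$. Given a ranking, let $b_{ij}$ be its cost on the pair in positions $i<j$.

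For $i<j<l$, the number $b_{ij}+b_{jl}-b_{il}$ is 0 if the three items appear in clockwise order, and 1 otherwise. So the number $Y$ of counterclockwise triples is $\sum_{i<j}(k-2(j-i))b_{ij}$. All row sums of $w_0$ are equal, so the cost across the cut after position $t$ is $t(k-t)/2$. Summing over $t$ gives $\sum(j-i)b_{ij}=(k^3-k)/12$. The cost of the ranking is therefore
$$(k^2-1)/6+Y/k,$$
and the optimal rankings are again exactly the rotations.

Replace a $1/k$ fraction of the raters by uniformly random rankings. The optimal rankings are unchanged, and their cost is $k^2/6+O(k)$. Choose two arcs as in Proposition 5.1, and assign half of the new raters to each. A rater assigned to $u\to v$ swaps $u$ and $v$ if $u$ immediately precedes $v$. This changes the matrix on those two pairs only, and makes $\rho_g$ the unique optimum.

Let all raters put the dummies last. The proof of Proposition 5.1 again gives total dislocation at least $(k^2-1)/3-7Q$. The bound on the loss permits $k=(\min\{\sqrt{3\nu},1\}-o(1))n$. □

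Thus, for $\nu\le1/4$, general preferences force at least $4/3$ times the dislocation of population preferences with the same bound on the loss.

### 5.3 What About Kendall Distance?

**PROPOSITION 5.4.** *For $0<\nu\le1/3$, we have $4\nu/3\le R_K(\nu)\le\min\{8\nu/5,\,2\nu(1-\nu)\}$. In particular, $R_K(1/3)=4/9$.*

PROOF. The bound $8\nu/5$ was proved above. The bound $2\nu(1-\nu)$ follows from an independent draw from $\mu$, using (5.1) and the concavity of $2m(1-m)$.

For the lower bound, take the tournament on $\mathbb Z_3^a$ in which $u\to v$ if the first nonzero coordinate of $v-u$ is 1. For each proper prefix, its three continuations define equal blocks arranged in a cycle. Averaging over triangles with one vertex in each block shows that every ranking violates at least a third of the arcs between these blocks. Hence every loss is at least $1/3$.

Order the items $u$ lexicographically by $u-g$, with $g\in\mathbb Z_3^a$ uniform. Each arc is violated with probability exactly $1/3$, so all these rankings are optimal. Any $\pi$ has expected Kendall distance $1/3+L(\pi)/3\ge4/9$ from them. Padding with dummies scales the loss and this bound by the same factor, which covers $\nu<1/3$. □

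### 5.4 Finding the Top of the List

Section 4.2 of [15] considers identifying only the leading items. Here we obtain the exact answer for general preferences.

**THEOREM 5.5.** *If $0<\sqrt\nu\le\min\{\alpha,1-\alpha\}$, then $R_\alpha(\nu)=\sqrt\nu/2$.*

PROOF. For the lower bound, take a circular tournament of size $k=2h+1=(2\sqrt\nu-o(1))n$. Add transitively ordered items above and below it, so that exactly $h$ of its items fall among the top $t$. Under a random rotation, each circular item is in the top $t$ with probability $h/k$. Any set of size $t$ therefore misses at least $h(1-h/k)=(\sqrt\nu/2-o(1))n$ top items in expectation.

For the upper bound, fix $\mu$ on $S_\delta(w)$. Let $q_v=\Pr[v\in\mathrm{Top}_t(\sigma)]$, and number the items so that $q_1\ge\dots\ge q_n$. Selecting the first $t$ items misses
$$M=\sum_{v>t}q_v=\sum_{u\le t}(1-q_u)$$
in expectation. We may assume $M>0$, so that $\theta=q_t$ lies in $(0,1)$.

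Let $a_{uv}$ be the probability that $u$ is in the top $t$ and $v$ is not. Then $a_{uv}-a_{vu}=q_u-q_v$, and
$$\sum_{u\ne v}a_{uv}=t(n-t)\ge\sum_{u\ne v}q_u(1-q_v).$$
Consequently,
$$\mathbb E\,c_w(\sigma)\ge\sum_{u<v}\min\{a_{uv},a_{vu}\}=\frac12\Big(t(n-t)-\sum_{u<v}(q_u-q_v)\Big)\ge\sum_{u<v}(1-q_u)q_v .$$

In the last sum, the pairs with $u\le t<v$ contribute $M^2$. For $u>t$ we have $1-q_u\ge\frac{1-\theta}\theta q_u$, so the pairs with $t<u<v$ contribute at least $\frac{1-\theta}{2\theta}(M^2-\theta M)$. Symmetrically, the pairs with $u<v\le t$ contribute at least $\frac\theta{2(1-\theta)}(M^2-(1-\theta)M)$. Adding the three parts gives
$$2M^2-M/2\le(\nu+\delta)n^2/2.$$
Hence $M\le n\sqrt{\nu+\delta}/2+1/4$. □

## 6. CONCLUSIONS AND DISCUSSIONS

The sampling bound of [15] identifies the near-optimal rankings. We have shown that a few decoys can make any of them the approximate optimum, in a way that takes quadratically many queries to detect. For a fixed bound on the optimal loss, neither adaptivity nor a larger subquadratic budget improves on a superlinear uniform sample in the worst case. In particular, no algorithm with $n\operatorname{polylog}n$ queries guarantees constant dislocation on general inputs.

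These results concern distance to the optimum. They do not address the conjecture in [15] about the regret of its recursive algorithm. They also leave room for adaptivity when $\nu$ tends to zero with $n$, as ordinary sorting shows.

Two questions remain. We conjecture that $R_F(\nu)=4\nu/3$ for all $\nu\le1/4$, so that the circular tournament is the worst case. By Theorem 4.5, this is now a question about near-optimal rankings with no reference to queries. We also do not know whether Theorem 5.3 survives when the preferences need only come from a rater population on each triplet, which is the kind of consistency examined in the experiments of [15].
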